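# Do the three mixing patterns coexist in every network? Sharp bounds for standardized edge counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split of a network into two communities can be assortative, disassortative or of core-periphery type. The UBSea framework of Lin and Chen scores these patterns by three optimized permutation $z$-scores: $Z^+=\max Z_w$, $Z^-=-\min Z_w$ and $Z_d^{\max}=\max Z_d$. We ask how small these scores can be on a network with $N$ nodes when no model is assumed. The first two obey a trade-off: $Z^+Z^-\ge cN$ for every unweighted network on which $Z_w$ is defined, directed or undirected, whatever its degree sequence. For weighted networks this inequality is false, and the smallest possible product has order exactly $N/\log\log N$. More generally, we determine the order of the minimum for every range of integer weights and every value of the ratio $Z^+/Z^-$. It follows that all three scores diverge along any sequence of networks on which they are defined, provided that no single split explains a non-vanishing share of the centered adjacency matrix.

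## 1. Introduction

Splitting the nodes of a network into two groups is a basic step in the analysis of social, biological and technological data. Three kinds of split are usually distinguished. Edges fall mainly within the groups under assortative mixing, and mainly between them under disassortative mixing (Newman, 2003). Under a core-periphery structure they concentrate around one of the groups (Borgatti and Everett, 2000).

Lin and Chen (2023) put the three patterns on a common footing. Their UBSea framework borrows two edge-count statistics, $Z_w$ and $Z_d$, from two-sample testing (Chen and Friedman, 2017; Chen, Chen and Su, 2018). Each is standardized by its mean and variance under random permutation of the labels. Maximizing $Z_w$, minimizing $Z_w$ and maximizing $Z_d$ give the assortative, disassortative and core-periphery fits, respectively. Lin and Chen study the consistency of these fits under the stochastic block model. In their data analysis they also express a belief that involves no model: a given network carries all three patterns at once, in different strengths. Whether this is true does not seem to have been examined. It is an extremal question about the three optimal values $Z^+$, $Z^-$ and $Z_d^{\max}$.

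The score $Z_d^{\max}$ depends only on the degrees and reduces to a classical problem of Abelson and Tukey (1963). The difficulty lies in $Z_w$, which is a normalized quadratic form in a centered adjacency matrix $B$. There are two lines of related work.

The first is graph discrepancy (Erdős and Spencer, 1972; Erdős et al., 1988). Bollobás and Scott (2006) proved that, in a graph of density $q$ with $q(1-q)\ge 1/N$, the largest excess and the largest deficit of edges in an induced subgraph have product at least $q(1-q)N^3/6400$. For regular graphs this gives $Z^+Z^-\ge cN$, and it is the closest predecessor of our result. For irregular graphs the excess and the deficit may come from the degrees, which $Z_w$ removes. The weighted theorem of Bollobás and Scott (2015, Theorem 3) does separate out the degrees, but it measures $B$ in the entrywise $\ell_1$ norm. It gives $Z^+Z^-\ge c\|B\|_1^2/(N\|B\|_F^2)$, which for a graph of maximum degree $o(N)$ is only of the order of the average degree. Sharp one-sided discrepancy bounds have since been obtained by Räty, Sudakov and Tomon (2023) and by Janzer, Tomon and Yip (2026). All these results concern counts that are not standardized by community size, so they correspond to splits with two large parts. Such splits cannot settle our question; see Remark 3.1.

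The second line is spectral. Since $B$ has trace zero, $\lambda_{\max}(B)|\lambda_{\min}(B)|\ge\|B\|_F^2/N$. This is the desired trade-off with real vectors in place of splits. Converses of the expander mixing lemma pass from vectors to sets (Bollobás and Nikiforov, 2004; Bilu and Linial, 2006; Lev, 2015). They lose a logarithmic factor, return a pair of sets, and do not control the sign.

We determine how much of the spectral trade-off survives for splits. For unweighted networks only a constant factor is lost. For integer weights at most $W$, the worst-case loss has order $\log\log(2+\min\{W,N\})$. Weights arise naturally here, both in Poisson block models (Karrer and Newman, 2011) and in rank-weighted edge-count tests (Zhou and Chen, 2023).

Section 2 states the results, and Section 3 describes the extremal networks. Section 4 discusses what the results mean for the three scores. The proofs are in Section 5.

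## 2. Framework and theory

Throughout, $N\ge6$, and $c,C$ are positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

### 2.1. Revisit the edge-count statistics

A network on $V=\{1,\dots,N\}$ is a symmetric nonnegative matrix $A$ with zero diagonal. Write $k_i=\sum_jA_{ij}$ and $|G|=\sum_{i<j}A_{ij}$. A split is a vector $x=\mathbf 1_S$, with group sizes $m=|S|$ and $n=N-m$. Let
$$
R_1=\sum_{i<j}A_{ij}x_ix_j,\qquad R_2=\sum_{i<j}A_{ij}(1-x_i)(1-x_j),
$$
$$
R_w=\frac{(n-1)R_1+(m-1)R_2}{N-2},\qquad R_d=R_1-R_2 .
$$
The statistics $Z_w(x)$ and $Z_d(x)$ are $R_w$ and $R_d$, standardized under a uniformly random permutation of $x$. We set
$$
Z^+=\max_x Z_w(x),\qquad Z^-=-\min_x Z_w(x),\qquad Z_d^{\max}=\max_xZ_d(x),
$$
where $2\le m\le N-2$ for $Z_w$ and $1\le m\le N-1$ for $Z_d$.

A directed graph with adjacency matrix $A_0$ has the same $R_1$ and $R_2$ as the network $A_0+A_0^\top$. It is therefore a network with weights in $\{0,1,2\}$.

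### 2.2. Matrix form of $Z_w$ and $Z_d$

Let $B$ be the $\mathcal U$-centering of $A$ (Székely and Rizzo, 2014). That is, $B_{ii}=0$ and
$$
B_{ij}=A_{ij}-f_i-f_j\quad(i\ne j),\qquad f_i=\frac{k_i}{N-2}-\frac{|G|}{(N-1)(N-2)} .
$$
Then $B\mathbf 1=0$. Hence $B$ is orthogonal to $A-B$, and
$$
\|B\|_F^2=\|A\|_F^2-\frac{2\sum_ik_i^2}{N-2}+\frac{(\sum_ik_i)^2}{(N-1)(N-2)}\le\|A\|_F^2. \tag{1}
$$
Write $B(S)=\mathbf 1_S^\top B\mathbf 1_S$, and define $A(S)$ in the same way. Note that $B(S)=B(V\setminus S)$. Put
$$
a=\max_{S\ne\emptyset}\frac{B(S)}{|S|},\qquad b=\max_{S\neq\emptyset}\frac{-B(S)}{|S|}.
$$
Finally, let $u_i=k_i-2|G|/N$ and $h_m=\sqrt{m(N-m)/N}$.

**Lemma 2.1.** *The statistic $Z_w$ is defined exactly when $B\ne0$, and $Z_d$ exactly when $u\neq0$. With $q_m=\frac{m(m-1)n(n-1)}{N(N-1)(N-2)(N-3)}$,*
$$
Z_w(x)=\frac{x^\top Bx}{\sqrt{2q_m}\,\|B\|_F},\qquad Z_d(x)=\sqrt{N-1}\,\frac{u^\top x}{h_m\|u\|}.
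$$
*Moreover, if $B\neq0$, then $a,b>0$ and*
$$
\frac{Na}{\sqrt2\|B\|_F}\le Z^+\le\frac{2Na}{\|B\|_F},\qquad \frac{Nb}{\sqrt2\|B\|_F}\le Z^-\le\frac{2Nb}{\|B\|_F}. \tag{2}
$$

The two identities rewrite known permutation moments; compare Lin and Chen (2023, Lemmas 2.1 and 2.2) and Yang (2026, Lemma 2.1).

By (1), the centered matrix of a clique on $S$ has squared norm $N(N-3)q_m$. So $Z_w(x)$ equals $\sqrt{N(N-3)/2}$ times the cosine of the angle between that matrix and $B$. In particular, $|Z_w(x)|\asymp N$ means that the split $x$ explains a non-vanishing share of $\|B\|_F^2$.

### 2.3. Coexistence results

For an integer $W\ge1$, let $\mathcal A(N,W)$ be the set of networks with entries in $\{0,\dots,W\}$ and $B\ne0$. For $W=\infty$, arbitrary nonnegative real entries are allowed. Define
$$
\psi(N,W,\rho)=\log\Big(2+\min\Big\{\log W,\ \log\rho,\ \frac N\rho\Big\}\Big),\qquad \rho\ge1 .
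$$

**Theorem 2.2 (Trade-off).** *Let $A\in\mathcal A(N,W)$ and $\rho=\max\{Z^+/Z^-,\,Z^-/Z^+\}$. Then*
$$
\max\{Z^+,Z^-\}\ge\frac{\sqrt N}{50}\qquad\text{and}\qquad Z^+Z^-\ge\frac{cN}{\psi(N,W,\rho)} .
$$

**Theorem 2.3 (Sharpness).** *For all $N\geq6$, $W\in\{1,2,\dots,\infty\}$ and $r\in[1,N]$, there is $A\in\mathcal A(N,W)$ with*
$$
\frac{Z^+}{Z^-}\asymp r,\qquad Z^+Z^-\asymp\frac{N}{\psi(N,W,r)} .
$$
*The same holds with $Z^+$ and $Z^-$ exchanged.*

Thus each of the three terms in $\psi$ is needed. We always have $\min\{\log\rho,N/\rho\}\le\log N$. Combining this with Theorem 2.3 at $r=\sqrt N$ gives the following.

**Corollary 2.4.** *For all $N$ and $W$,*
$$
\inf_{A\in\mathcal A(N,W)}Z^+Z^-\asymp\frac{N}{\log\log(2+\min\{W,N\})}.
$$
*The order is $N$ for unweighted graphs, directed or undirected, and $N/\log\log N$ for weighted networks.*

For the core-periphery score, the lower bound below is the maximin contrast bound of Abelson and Tukey (1963), applied to the degrees. We add only that simple graphs attain it asymptotically.

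**Proposition 2.5.** *The infimum of $Z_d^{\max}$ over networks with $u\ne0$ is $(1+o(1))\sqrt{2N/\log N}$. The same is true over simple graphs.*

**Corollary 2.6 (Coexistence).** *Consider networks with $N\to\infty$, $B\neq0$ and $u\ne0$. If $\max_x|Z_w(x)|=o(N)$, then $Z^+$, $Z^-$ and $Z_d^{\max}$ all tend to infinity.*

Indeed, write $\max\{Z^+,Z^-\}=N/t$ and $\min\{Z^+,Z^-\}=z$. Then $N/\rho=tz$, so Theorem 2.2 gives $z\log(2+tz)\ge ct$. Hence $t\to\infty$ forces $z\to\infty$. Proposition 2.5 covers $Z_d^{\max}$.

## 3. Extremal networks

Two families prove Theorem 2.3. The estimates stated in this section are verified in Section 5.4.

### 3.1. Unweighted networks

Take $R\le N/2$ disjoint edges and leave the other nodes isolated. Then
$$
Z^+\asymp N/\sqrt R,\qquad Z^-\asymp\sqrt R. \tag{3}
$$

**Remark 3.1.** Taking $R$ large but fixed shows that $o(N)$ in Corollary 2.6 cannot be replaced by $\varepsilon N$ for any fixed $\varepsilon>0$. For $R=1$, every split with $m\asymp n$ has $|Z_w|\lesssim1$. So Theorem 2.2 is false if only such splits are allowed.

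### 3.2. Weighted networks

Fix an integer $g\ge1$, and put $M=4^g$ and $L=gM^2$. A *tower* consists of levels $V_1,\dots,V_L$. Level $l$ has $N_l=M4^l$ nodes, with $4^l$ nodes of each of $M$ colors. A node $i\in V_l$ carries the parameter $v_i=2^{-l}$.

The levels are cut into $M^2$ *bands* of $g$ consecutive levels. The nodes of one color in one band form a *block*. The weights are $A=A'+A''$, where for $i\ne j$,
$$
A'_{ij}=v_iv_j\ \text{ if $i,j$ lie in the same block},\qquad A''_{ij}=1/N_l\ \text{ if } i,j\in V_l ,
$$
and all other entries are zero. A tower has $n_0\le\frac43M4^L$ nodes. Take $R$ disjoint towers with $Rn_0\le N/8$, and leave the remaining nodes isolated. Then
$$
a\asymp1,\qquad bN\asymp RML,\qquad\|B\|_F^2\asymp RMLg, \tag{4}
$$
so $Z^+Z^-\asymp N/g$.

Each block is a dyadic version of the matrix $((ij)^{-1/2})$, a standard example of a large eigenvalue that no set detects (see Lev, 2015, Section 1.3). The blocks alone would not suffice, because unbalanced splits would have very negative $Z_w$. The term $A''$ suppresses this effect. For a split of any given size, the effect then remains in only a bounded number of bands.

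## 4. Conclusion and Discussion

We have determined, up to constants, how small the UBSea scores can be. In the sense of Corollary 2.6, the three mixing patterns do coexist. If the assortative or the disassortative score stays bounded, the opposite score has the largest possible order $N$.

The same results limit what a large score can mean. Every network with $B\ne0$ has a split with $|Z_w|\ge\sqrt N/50$, so normal quantiles cannot calibrate the optimized statistic. Erdős–Rényi graphs are known to show spurious community structure (Guimerà, Sales-Pardo and Amaral, 2004). Appendix A shows that, measured by $\max|Z_w|$, those with at least logarithmic expected degree have as little structure as any network can have, up to a constant.

The constants in Theorems 2.2 and 2.3 are not optimized. The iterated logarithm is also a purely asymptotic effect, since a tower with $g=2$ already has more than $4^{512}$ nodes. The best constant in $Z^+Z^-\ge cN$ for simple graphs remains open.

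## 5. Proofs for the lower and upper bounds

### 5.1. Proof of Lemma 2.1

The weights $f_i+f_j$ contribute $(m-1)(n-1)\sum_if_i/(N-2)$ to $R_w$, and this is invariant under permutations. The weights $B_{ij}$ contribute $\frac12x^\top Bx$ to each of $R_1$ and $R_2$, hence also to $R_w$. This term has permutation mean zero.

Let $\Sigma=\frac12\|B\|_F^2$. Since $B\mathbf 1=0$, the sums of $B_eB_{e'}$ over ordered pairs of node pairs $e,e'$ sharing two, one and zero nodes are $\Sigma$, $-2\Sigma$ and $\Sigma$, respectively. The variance of $R_w$ is therefore
$$
\Sigma\,\mathbb E[x_1x_2-2x_1x_2x_3+x_1x_2x_3x_4]=\Sigma\,\mathbb E[x_1x_2(1-x_3)(1-x_4)]=\Sigma q_m .
$$
Next, $R_d=\sum_ik_ix_i-|G|$. The formula for $Z_d$ follows from the variance of a sum sampled without replacement.

A nonzero $B$ has entries of both signs, so $a,b>0$. Since $B(S)=B(V\setminus S)$, the maxima defining $a$, $b$ and $Z^\pm$ are all attained with $2\le m\le N/2$. In this range $m^2/(8N^2)\le q_m\le m^2/N^2$, which gives (2). ∎

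### 5.2. Three lemmas

Let $x\in[0,t]^N$, and include each node $i$ in a random set independently with probability $x_i/t$. As $B$ has zero diagonal, taking expectations gives
$$
x^\top Bx\ge-bt\|x\|_1. \tag{5}
$$
For $y\in[-t,t]^N$, one of the vectors $t\mathbf 1\pm y\in[0,2t]^N$ has $\ell_1$ norm at most $tN$. Since $B\mathbf 1=0$, (5) yields
$$
y^\top By\ge-2t^2bN. \tag{6}
$$
Let $\mathcal M$ be a matching. Apply (6) to $y=\sum_{ij\in\mathcal M}\pm(e_i-e_j)$, with independent random signs and standard basis vectors $e_i$. Taking expectations gives
$$
\sum_{ij\in\mathcal M}B_{ij}\le bN. \tag{7}
$$
Sets of size two show that $-b\le B_{ij}\le a$. Because rows sum to zero, the positive entries in any row sum to at most $bN$.

The first two lemmas adapt a device of Erdős and Spencer (1972) and Bollobás and Scott (2006): draw a random set, then choose a second set in response. We call $\xi$ a *$\theta$-sample of $T$* if its coordinates are independent Bernoulli($\theta$) on $T$ and zero elsewhere. Write $t_\pm=\max\{\pm t,0\}$.

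**Lemma 5.1.** *If $\xi$ is a $\theta$-sample of $T$ and $0<p\le1$, then*
$$
\mathbb E\sum_{i\in T}\big((B\xi)_i\big)_-\le\Big(\frac{\theta(\theta a+2b)}{2p}+\frac{pa}2+b\Big)|T|, \tag{8}
$$
$$
\mathbb E\sum_{i\in V}\Big(|(B\xi)_i|-\frac{pa}2\Big)_+\le\frac{\theta(\theta a+2b)}p|T|+2bN. \tag{9}
$$

*Proof.* Put $F=(\xi^\top B\xi+2b\|\xi\|_1)/(2p)$, so that $\mathbb EF\le\theta(\theta a+2b)|T|/(2p)$. For any $U\subseteq V$, apply (5) with $t=2$ to $\xi+p\mathbf 1_U$ and to $\xi+p\mathbf 1_{V\setminus U}$. Using $B(V\setminus U)=B(U)\le a|U|$, we get
$$
-\mathbf 1_U^\top B\xi\le F+\frac{pa}2|U|+b|U|,\qquad \mathbf 1_U^\top B\xi\le F+\frac{pa}2|U|+bN.
$$
For (8), take $U=\{i\in T:(B\xi)_i<0\}$ in the first inequality. For (9), take $U=\{i:(B\xi)_i<-pa/2\}$ in the first and $U=\{i:(B\xi)_i>pa/2\}$ in the second, and add. ∎

**Lemma 5.2.** *Let $\xi,\xi'$ be independent $\theta$-samples of $T$, with $\theta\le1/2$. Let $s>0$, let $\alpha_j$ be real, and let $0\le\beta_j\le\min\{|\alpha_j|,s\}$. Put $Y=\sum_{j\in T}\beta_j(\xi_j-\xi'_j)$ and $\sigma^2=\theta\sum_{j\in T}\beta_j^2$. Then, for every even convex function $\varphi$,*
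$$
\mathbb E\varphi\Big(\sum_{j\in T}\alpha_j\xi_j\Big)\ge\mathbb E\varphi(Y/2),\qquad\text{and}\qquad\mathbb E|Y|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+s^2}}.
$$

*Proof.* By convexity and evenness, $\mathbb E\varphi(\sum\alpha_j\xi_j)\ge\mathbb E\varphi(\frac12\sum\alpha_j(\xi_j-\xi_j'))$. The right side is even and convex in each $\alpha_j$, so it is nondecreasing in each $|\alpha_j|$. This proves the first claim.

Let $\tau=\mathbb EY^2=2(1-\theta)\sigma^2\ge\sigma^2$. Then $\mathbb EY^4\le3\tau^2+s^2\tau$. Hölder's inequality gives $\mathbb E|Y|\ge\tau/\sqrt{3\tau+s^2}$, which is increasing in $\tau$. ∎

**Lemma 5.3.** *Suppose $b\le s\le a$. The nodes can be ordered so that every node $i$ satisfies*
$$
\sum_{j\text{ after }i}\min\{B_{ij}^2,s^2\}\le600\,as.
$$

*Proof.* By repeated deletion, it suffices to find in each nonempty $T$ a node $i$ with $\sum_{j\in T}\min\{B_{ij}^2,s^2\}\le600as$. Suppose there is none, and let $\xi$ be a $\theta$-sample of $T$ with $\theta=s/(2a)$.

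For $i\in T$, apply Lemma 5.2 with $\alpha_j=B_{ij}$ and $\beta_j=\min\{|B_{ij}|,s\}$. Here $\sigma^2>300s^2$, so
$$
\mathbb E|(B\xi)_i|\ge150s/\sqrt{901}>4.9s.
$$
On the other hand, (8) with $p=s/a$ gives $\mathbb E\sum_{i\in T}((B\xi)_i)_-\le\frac{17}8s|T|$. Also $\mathbb E\sum_{i\in T}(B\xi)_i=\theta B(T)\le\frac12s|T|$. Since $|t|=t+2t_-$, we obtain $\mathbb E\sum_{i\in T}|(B\xi)_i|\le4.75s|T|$, a contradiction. ∎

### 5.3. Proof of Theorem 2.2

Subtracting every off-diagonal weight from the largest weight preserves $\mathcal A(N,W)$ and changes $B$ to $-B$. We may therefore assume $a\ge b$.

Lemma 5.3 with $s=a$ gives $\|B\|_F^2\le1200a^2N$. By (2), this proves the first claim. With $s=b$, the lemma gives
$$
\sum_{i,j:\,|B_{ij}|\le b}B_{ij}^2\le1200\,abN. \tag{10}
$$

The remaining entries lie in $(b,a]$. Call $s\in\{b,2b,4b,\dots\}$ a *scale* if $s<a$, and let $E_s$ be the set of pairs with $s<B_{ij}\le2s$. By Lemma 5.3, we can orient each $E_s$ so that all out-degrees are at most
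$$
D_s=600a/s.
$$
The *star* $(j,s)$ consists of the $d_s(j)$ edges of $E_s$ that point to $j$. Give each edge of $E_s$ *mass* $s^2$. For a parameter $\Lambda\ge1$, call the star

- *light* if $d_s(j)\le D_s$;
- *medium* if $D_s<d_s(j)\le\Lambda D_s$;
- *heavy* if $d_s(j)>\Lambda D_s$.

We bound the mass of each type in turn, and then choose $\Lambda$.

**Step I: light stars have total mass $\lesssim abN$.**

Each node meets at most $2D_s$ edges of light stars at scale $s$. Choose a matching $\mathcal M$ greedily from all edges of light stars, in decreasing order of scale. A chosen edge $ij$ of scale $s$ removes from consideration at most $4D_{s'}$ edges of each scale $s'\le s$, itself included. Their mass is at most
$$
\sum_{s'\le s}2400\,as'\le4800\,aB_{ij}.
$$
Summing over $\mathcal M$ and using (7) proves the claim.

**Step II: medium stars have total mass $\lesssim(1+\log\Lambda)\,abN$.**

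For each node $j$ that has a medium star, *select* one of largest mass, say $(j,s_j)$. Let $s_0$ be the largest scale of a medium star at $j$. The selected star has mass at least $600as_0$. The medium stars at $j$ with $s\le s_0/\Lambda$ have total mass at most
$$
\sum_{s\le s_0/\Lambda}600\Lambda as\le1200\,as_0.
$$
There are at most $1+\log_2\Lambda$ other medium stars at $j$. So the total medium mass is at most $3+\log_2\Lambda$ times the selected mass.

For each node $i$, list its outgoing edges $i\to j$ in selected stars in decreasing order of scale. *Keep* the longest initial segment with $\sum s_j\le2a$. Suppose that some edge is discarded, and that the first discarded edge has scale $s_*$. The kept scales then sum to more than $a$, so the kept edges from $i$ have mass at least $as_*$. The discarded edges from $i$ have mass at most $\sum_{s\le s_*}D_ss^2\le1200as_*$. Hence the selected mass is at most $1201$ times the kept mass.

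Let $\Gamma_j$ be the set of nodes with a kept edge pointing to $j$, and put
$$
z_j=e_j-\frac{s_j}a\mathbf 1_{\Gamma_j}.
$$
Test vectors of this shape are familiar from MaxCut (Carlson et al., 2021). We have
$$
z_j^\top Bz_j\le-\frac{2s_j^2}a|\Gamma_j|+\frac{s_j^2}{a^2}B(\Gamma_j)\le-\frac{s_j^2}a|\Gamma_j|.
$$
By the rule for keeping edges, $y=\sum_j\pm z_j$ lies in $[-3,3]^N$ for every choice of signs. Averaging (6) over independent signs shows that the kept mass $\sum_js_j^2|\Gamma_j|$ is at most $18abN$.

**Step III: heavy stars of a fixed scale $s$ have mass $\lesssim(\Lambda^{-1/3}+\sqrt{s/a})\,abN$.**

Let $T$ be the set of their centers. Let $\nu_i\le D_s$ be the number of edges of $E_s$ from $i$ into $T$, and put $\nu=\sum_i\nu_i$. The mass to be bounded is $s^2\nu$, and $|T|\le\nu/(\Lambda D_s)$. Set
$$
K=\min\{\Lambda^{2/3},a/s\}\ge1,\qquad\theta=\frac K{D_s}\le\frac1{600},\qquad p=\frac s{2a},
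$$
and let $\xi$ be a $\theta$-sample of $T$.

For a node $i$, apply Lemma 5.2 with $\alpha_j=B_{ij}$ and $\varphi(t)=(|t|-s/4)_+$. Take $\beta_j=s$ for the $\nu_i$ out-neighbors of $i$ in $T$, and $\beta_j=0$ otherwise. Then $Y\in s\mathbb Z$, so $\varphi(Y/2)\ge|Y|/4$. Since $\theta\nu_i\le K$,
$$
\mathbb E\varphi\big((B\xi)_i\big)\ge\frac{s\theta\nu_i}{4\sqrt{3K+1}}\ge\frac{s\theta\nu_i}{8\sqrt K}.
$$
Sum over $i$ and use (9), noting that $\theta a+2b\le3Ks$. This gives
$$
\frac{s\theta\nu}{8\sqrt K}\le6a\theta K|T|+2bN\le\frac{s\theta\nu K}{100\Lambda}+2bN\le\frac{s\theta\nu}{100\sqrt K}+2bN.
$$
Thus $s\theta\nu\le20\sqrt K\,bN$. Substituting the value of $\theta$ gives $s^2\nu\le12000\,abN/\sqrt K$, as claimed.

**Step IV: counting the scales.**

Let $\mathcal L$ be any set of at most $L$ scales, where $L\ge1$. Take $\Lambda=\max\{1,\min\{L^3,bN/a\}\}$.

If $\Lambda\ge bN/a$, there is no heavy star, because $s\,d_s(j)\le bN$. Otherwise $\Lambda=L^3$, and $\sum_{s\in\mathcal L}(\Lambda^{-1/3}+\sqrt{s/a})\le5$. In both cases, Steps I–III give
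$$
\sum_{s\in\mathcal L}\ \sum_{ij\in E_s}B_{ij}^2\lesssim abN\log\big(2+\min\{L,\,bN/a\}\big). \tag{11}
$$
The set of all scales has size at most $1+\log_2(a/b)$.

When $W<\infty$, a different set of scales also suffices. Choose distinct nodes $i,j,i',j'$ uniformly at random, and let
$$
Q=B_{ij}-B_{ji'}+B_{i'j'}-B_{j'i}.
$$
The terms $f_i$ cancel, so $Q$ is an integer with $|Q|\le2W$. From $B\mathbf 1=0$,
$$
\mathbb E[Q\mid i,j]=\Big(1+\frac2{N-2}+\frac2{(N-2)(N-3)}\Big)B_{ij}.
$$
Hence $|B_{ij}|\le2W$, and
$$
\mathbb E|B_{ij}|\le\mathbb E|Q|\le\mathbb EQ^2\le16\,\mathbb EB_{ij}^2.
$$
It follows that entries with $|B_{ij}|\le1/32$ carry at most half of $\|B\|_F^2$. Every other entry is either covered by (10) or belongs to a scale in $(1/64,2W)$. There are at most $8+\log_2W$ such scales.

Applying (10) and (11) with each of the two sets of scales gives
$$
\|B\|_F^2\lesssim abN\log\Big(2+\min\Big\{8+\log_2W,\ 1+\log_2\frac ab,\ \frac{bN}a\Big\}\Big).
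$$
By (2), $a/b\asymp\rho$, so the logarithm is $\lesssim\psi(N,W,\rho)$. Also by (2), $Z^+Z^-\ge N^2ab/(2\|B\|_F^2)$. The theorem follows. ∎

### 5.4. Proof of Theorem 2.3

For $x=\mathbf 1_S$ with $S\neq\emptyset$, put $p=m/N$ and $y=x-p\mathbf 1$. Since $\sum_iy_i=0$,
$$
x^\top Bx=y^\top By=y^\top Ay+2\sum_if_iy_i^2.
$$
With $k_{\max}=\max_ik_i$, we have $|f_i|\le k_{\max}/(N-2)$ and $\|y\|^2\le m$. Therefore
$$
|x^\top Bx-y^\top Ay|\le4k_{\max}\,p,\qquad y^\top Ay=A(S)-2p\sum_{i\in S}k_i+p^2A(V). \tag{12}
$$

**Step I: proof of (3).**

For $R$ disjoint edges, $-2Rp\le y^\top Ay\le m$. By (12), $a\le2$ and $bN\le6R$. Each edge has $B_{ij}\ge1-2/(N-2)\ge1/2$. Hence $a\ge1/2$, $bN\ge R/2$ by (7), and $R/2\le\|B\|_F^2\le2R$. Now (2) gives (3). For $R=1$, (12) also gives $|x^\top Bx|\le6$ for all $x$, which justifies Remark 3.1.

**Step II: $a$ and $\|B\|_F$ for the towers.**

Every degree is at most $2^g+1\le M$. Within a block, the $t$-th largest $v_i$ is at most $\sqrt{4/(3t)}$. So any $t$ nodes of a block satisfy $(\sum v_i)^2\le16t/3$. Also $A''(S)\le|S|$. Thus $A(S)\le7|S|$ for every $S$, and (12) gives $a\le15$. Two nodes of the same color in $V_1$ show that $a\ge1/4-2M/(N-2)\ge1/5$.

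Each of the $RML/g$ blocks contributes $(\sum v_i^2)^2-\sum v_i^4\in[g^2-\frac13,\,g^2]$ to $\|A'\|_F^2$, while $\|A''\|_F^2\le RL$. So $\|A\|_F^2\asymp RMLg$. Since $k_i^2\le n_0\sum_jA_{ij}^2$ and $n_0\le N/8$, (1) gives $\frac12\|A\|_F^2\le\|B\|_F^2\le\|A\|_F^2$.

**Step III: $b$ for the towers.**

Fix one band of one tower, and let $\Phi$ be its contribution to $-y^\top Ay$. Let $l^*$ be its last level, and put $t=p4^{l^*}$. Write $m_l=|S\cap V_l|=pN_l+\Delta_l$. Sums over $l$ below run over this band. We bound $\Phi$ in two ways.

First, $A'+\mathrm{diag}(v_i^2)$ is positive semidefinite, and $v_i^2=M/N_l$ on $V_l$. Also $\sum_{i\in V_l}y_i=\Delta_l$ and $\sum_{i\in V_l}y_i^2\le2pN_l+\Delta_l$. Therefore
$$
\begin{aligned}
\Phi&\le\sum_l\frac{(M+1)\sum_{i\in V_l}y_i^2-\Delta_l^2}{N_l}\le\sum_l\frac{2M(2pN_l+\Delta_l)-\Delta_l^2}{N_l}\\
&\le\sum_l\big(4Mp+M4^{-l}\big)\le Mp\,(4g+M/t).
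\end{aligned}
$$

Second, apply the identity in (12) to the band, and use $A',A''\ge0$ and $k_i\le M$. This gives
$$
\Phi\le\sum_lm_l\Big(2pM-\frac{m_l-1}{N_l}\Big).
$$
A term is positive only if $1\le m_l<1+2pMN_l$, and it is then at most $2pM(1+2pMN_l)$. Since $p\sum_lN_l\le\frac43Mt$, we get $\Phi\le Mp\,(2g+6M^2t)$.

Together, the two bounds give
$$
\Phi\le Mp\,\big(4g+6M^2\min\{t,1/t\}\big).
$$
From one band to the next, $t$ is multiplied by $M\ge4$. So $\min\{t,1/t\}$ sums to at most $8/3$ over a tower, and each tower contributes at most $Mp(4L+16M^2)\le20MLp$. By (12), $bN\le21RML$.

For the reverse bound, pair up the nodes of each color within each level. This matching has $A$-weight at least $RML/2$. Passing to $B$ lowers its weight by at most $A(V)/(N-2)\le7Rn_0/(N-2)\le1$. By (7), $bN\ge RML/4$. This completes the proof of (4).

**Step IV: choice of parameters.**

Let $H=\min\{\log W,\log r,N/r\}$. If $H<64$, then $\psi(N,W,r)\asymp1$, and we use (3) with $R=\lceil N/(4r)\rceil$.

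Otherwise, let $g$ be the largest integer with $ML=g64^g\le H$. Then $g\asymp\psi(N,W,r)$, and
$$
\min\{W,r\}\ge e^{ML}\ge M4^L.
$$
Take $R=\lfloor N/(rML)\rfloor\ge1$. Then $Rn_0\le4N/(3L)\le N/8$, as required.

Multiplying all weights by $M4^L$ makes them integers at most $W$ and leaves $Z_w$ unchanged. By (2) and (4),
$$
Z^+/Z^-\asymp N/(RML)\asymp r,\qquad Z^+Z^-\asymp N/g.
$$
Finally, the complementation used in Section 5.3 exchanges $Z^+$ and $Z^-$. ∎

### 5.5. Proof of Proposition 2.5

Let $\eta_m=h_m-h_{m-1}$ for $1\le m\le N$. This is the Abelson–Tukey contrast. It is decreasing, sums to zero, and satisfies $|\eta_m|\le1$. The function $h(t)=\sqrt{t(N-t)/N}$ has
$$
h'(t)^2=\frac1{4t}+\frac1{4(N-t)}-\frac1N,
$$
so $\|\eta\|^2=\frac12\log N+O(1)$.

Order the nodes so that $u_1\ge\dots\ge u_N$, and put $\kappa=\max_{1\le m<N}(u_1+\dots+u_m)/h_m$. Summation by parts gives
$$
\|u\|^2=\sum_{m<N}(u_m-u_{m+1})\sum_{i\le m}u_i\le\kappa\sum_{m<N}(u_m-u_{m+1})h_m=\kappa\,u^\top\eta\le\kappa\|u\|\|\eta\|.
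$$
By Lemma 2.1, $Z_d^{\max}=\sqrt{N-1}\,\kappa/\|u\|\ge\sqrt{N-1}/\|\eta\|$.

For the converse, choose integers $k_i$ within $1$ of $N/2+N^{3/4}\eta_i$ and with even sum. The Erdős–Gallai (1960) theorem says that a nonincreasing sequence with even sum is the degree sequence of a simple graph if
$$
\sum_{i\le t}k_i\le t(t-1)+\sum_{i>t}\min\{t,k_i\}\quad\text{for all }t.
$$
For our sequence, once sorted, this is immediate when $t\le\min_ik_i$ or $t>\max_ik_i$. For the remaining $t=N/2+o(N)$, the two sides are asymptotic to $N^2/4$ and $N^2/2$. So such a graph exists for large $N$.

This graph has $u=N^{3/4}\eta+\varepsilon$, with $\varepsilon\perp\mathbf 1$ and $\|\varepsilon\|\le\sqrt N$. Every split satisfies $\eta^\top x\le h_m$ and $\varepsilon^\top x\le\sqrt Nh_m$. Hence $Z_d^{\max}\le(1+o(1))\sqrt N/\|\eta\|$. ∎

## Appendix A: A note on random graphs

Let $A$ be an Erdős–Rényi graph with edge probability $q\in[\log N/N,\,1/2]$, and put $\bar A=A-\mathbb EA$. With probability tending to one, $|G|\asymp N^2q$ and $\|\bar A\|_{\rm op}\le C\sqrt{Nq}$ (Lei and Rinaldo, 2015, Theorem 5.2). We work on this event.

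Since $y^\top Ay=y^\top\bar Ay-q\|y\|^2$, (12) gives $a,b\lesssim\sqrt{Nq}$. The matrices $A$ and $\bar A$ have the same centering $B$, and (1) also holds for signed weights. Therefore
$$
\|B\|_F^2\ge\|\bar A\|_F^2-3\|\bar A\|_{\rm op}^2\ge\tfrac12|G|-CNq\gtrsim N^2q.
$$
By (2), $Z^\pm\lesssim\sqrt N$. Theorem 2.2 then shows that $Z^+\asymp Z^-\asymp\sqrt N$.

## References

Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Ann. Math. Statist.* **34** 1347–1369.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **26** 495–519.

Bollobás, B. and Nikiforov, V. (2004). Hermitian matrices and graphs: singular values and discrepancy. *Discrete Math.* **285** 17–32.

Bollobás, B. and Scott, A. D. (2006). Discrepancy in graphs and hypergraphs. In *More Sets, Graphs and Numbers* 33–56. Springer.

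Bollobás, B. and Scott, A. D. (2015). Intersections of hypergraphs. *J. Combin. Theory Ser. B* **110** 180–208.

Borgatti, S. P. and Everett, M. G. (2000). Models of core/periphery structures. *Social Networks* **21** 375–395.

Carlson, C., Kolla, A., Li, R., Mani, N., Sudakov, B. and Trevisan, L. (2021). Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. *SIAM J. Discrete Math.* **35** 1557–1568.

Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* **113** 1146–1155.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* **112** 397–409.

Erdős, P. and Gallai, T. (1960). Graphs with prescribed degrees of vertices (in Hungarian). *Mat. Lapok* **11** 264–274.

Erdős, P., Goldberg, M., Pach, J. and Spencer, J. (1988). Cutting a graph into two dissimilar halves. *J. Graph Theory* **12** 121–131.

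Erdős, P. and Spencer, J. (1972). Imbalances in $k$-colorations. *Networks* **1** 379–385.

Guimerà, R., Sales-Pardo, M. and Amaral, L. A. N. (2004). Modularity from fluctuations in random graphs and complex networks. *Phys. Rev. E* **70** 025101.

Janzer, O., Tomon, I. and Yip, F. (2026). Tight bounds for positive discrepancy via eigenvalues. arXiv:2609.37961.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83** 016107.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43** 215–237.

Lev, V. F. (2015). Discrete norms of a matrix and the converse to the expander mixing lemma. *Linear Algebra Appl.* **483** 158–181.

Lin, X. and Chen, H. (2023). UBSea: A unified community detection framework. arXiv:2310.04934.

Newman, M. E. J. (2003). Mixing patterns in networks. *Phys. Rev. E* **67** 026126.

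Räty, E., Sudakov, B. and Tomon, I. (2023). Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* **42** 2382–2412.

Yang, Z. (2026). Graph intersections and hypergraph discrepancy. arXiv:2611.20539.

Zhou, D. and Chen, H. (2023). A new ranking scheme for modern data and its application to two-sample hypothesis testing. In *Proceedings of the 36th Conference on Learning Theory*.
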